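\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\lt}{\rightsquigarrow}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Splitting paths and the relaxation time of clusters generated by random pair incompatibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a haploid diallelic genome with $n$ loci, let each pair of alleles on distinct loci be lethal independently with probability $c/(2n)$, so that the viable genotypes are the solutions of a random 2-SAT formula. Pitman found the limiting number of clusters of viable genotypes. We find how long it takes to equilibrate inside a cluster. Let each locus mutate at rate one, with lethal mutations rejected (Glauber dynamics). For each fixed $0<c<1$, that is, up to the satisfiability threshold, the inverse spectral gap of every cluster is $n^{\gamma(c)+o(1)}$ with probability tending to one. The exponent is given by a moment condition on the limiting law of allele frequencies. It is always positive and finite, and it has order $1/(1-c)$ as $c\to1$.
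\end{abstract}

\section{Introduction}

Consider $n$ loci, where locus $i$ carries one of the alleles $0_i,1_i$. We write $\bar x$ for the other allele at the locus of $x$, and regard a genotype as a set of $n$ alleles, one from each locus. Let $F$ be a random list of \emph{incompatibilities}, which contains each pair of alleles on distinct loci independently with probability $p=c/(2n)$. A genotype is \emph{viable} if it contains no pair from $F$. The \emph{clusters} are the components into which single locus mutations connect the viable genotypes.

This fitness landscape was studied by Gravner, Pitman and Gavrilets \cite{GPG} as a model of speciation. Reading the incompatibility $(x,y)$ as the clause $\bar x\vee\bar y$ turns it into random 2-SAT. Viable genotypes therefore exist asymptotically almost surely (a.a.s.) if $c<1$, and a.a.s.\ do not exist if $c>1$ \cite{CR,Go}. For $c<1$, Pitman \cite{Pit} proved that the number of clusters converges weakly to $2^\Psi$ with $\Psi$ Poisson. Thus very few barriers are absolute. This leaves open whether evolution can cross a cluster in any reasonable time.

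To make the question precise, let every locus attempt a mutation at rate one, and accept the mutation when the result is viable. We call this process \emph{the walk}. It describes neutral substitutions in a population, and it is also the Glauber dynamics of the formula. On a cluster $\Omega$ it is reversible for the uniform measure, and its \emph{relaxation time}, or inverse spectral gap, is
$$\tau(\Omega)=\sup_{f\text{ nonconstant}}\frac{\Var f}{\cE(f)},\qquad
\cE(f)=\frac1{|\Omega|}\sum_{\{X,X'\}}\big(f(X)-f(X')\big)^2 .$$
The sum is over pairs in $\Omega$ that differ at one locus. So $\tau(\Omega)$ is the time scale on which a stationary lineage forgets its most persistent trait.

The answer involves the law of the log-odds $h$ of an allele in a uniformly chosen viable genotype. Achlioptas et al.\ \cite{A} identified this law in the limit of large $n$. It is obtained by iterating, from $h=0$, the distributional equation
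\begin{equation}\label{rde}
h\ \overset{d}{=}\ \sum_{i=1}^{d^-}\ln(1+e^{h_i})-\sum_{i=1}^{d^+}\ln(1+e^{-h_i'}),
\end{equation}
where $d^\pm$ are Poisson with mean $c$, the $h_i,h_i'$ are copies of $h$, and all are independent. Define
$$\kappa=\kappa(c)=\sup\{s\ge0:\ c\,E e^{sh}<1\},\qquad \gamma=\gamma(c)=\frac1{2\kappa}.$$

\begin{thm}\label{main}
Fix $0<c<1$ and $\ep>0$. Then a.a.s.\ every cluster $\Omega$ satisfies
$$n^{\gamma-\ep}\le\tau(\Omega)\le n^{\gamma+\ep}.$$
Moreover, if $s_0=\sqrt{2(c-1-\ln c)/c}$, then
\begin{equation}\label{kappa}
\min\{1,s_0\}\le\kappa\le\max\{1,s_0\}\quad\text{and}\quad\kappa\le3s_0 .
\end{equation}
In particular $0<\gamma<\infty$, $\gamma$ has order $1/(1-c)$ as $c\to1$, and $\gamma=1/2$ at the root $c\approx0.464$ of $ce^{1-c/2}=1$.
\end{thm}

By the usual comparison of mixing and relaxation times \cite{LP}, the total variation mixing time from the worst genotype of any cluster is a.a.s.\ between $n^{\gamma-\ep}$ and $n^{\gamma+1+\ep}$. For the discrete time chain, which makes one attempt per step, all times are multiplied by $n$.

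Pitman's clusters are separated by \emph{splitting pairs}, which typically are directed cycles of implications. The exponent $\gamma$ comes from what we call \emph{splitting paths}. These are chains of implications of length of order $\ln n$, whose surroundings favor the presence of the first half and the absence of the second half. The chain is then very unlikely to be half switched, and so it is slow to pass between being wholly present and wholly absent. Most of our work is to show that nothing else is slower.

Earlier results on random 2-SAT include uniqueness of the Gibbs measure on the limiting tree for all $c<1$ \cite{A}, but do not seem to address the relaxation time. For random $k$-SAT with large $k$, Wang, Yin, Yu and Zhang \cite{WYYZ} sample solutions up to the reconstruction threshold by running Glauber dynamics while the clauses are inserted. Upper bounds on mixing times for spin systems on sparse random graphs appear in \cite{MS,Sch}, among many other papers. The definition of $\kappa$ is a branching analogue of the Kesten--Kozlov--Spitzer exponent of a random walk in a random environment \cite{KKS}.

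Our upper bound starts by exchanging the components on which two independent samples disagree, an idea of van den Berg \cite{vdB}. Galanis and \v Stefankovi\v c \cite{GS} combined such exchanges with an inequality on the hypercube to prove Poincar\'e inequalities with an additive error, and we use the same combination. We also use the path encoding of Jerrum and Sinclair \cite{JS}, and comparison with extremal boundary conditions as in \cite{MS}. The further steps here are to remove the additive error by running the walk for a bounded time, and to carry out each exchange at a cost that matches the deepest splitting path up to a factor $n^{o(1)}$.

\section{The digraph and its trees}

\subsection{Implications and hulls}

Following \cite{APT,Pit}, let $D_F$ be the digraph on the $2n$ alleles with edges $x\to\bar y$ and $y\to\bar x$ for each $(x,y)\in F$. A genotype is viable exactly when no edge leaves it. For a set $U$ of alleles, $L^+(U)$ consists of the alleles reachable from $U$, and $L^-(U)$ of those from which $U$ is reachable. Both contain $U$. Note that $x\lt y$ (that is, $y$ is reachable from $x$) if and only if $\bar y\lt\bar x$.

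Let $G_F$ be the multigraph on the loci with one edge for each incompatibility. Degrees and distances of loci refer to $G_F$. Given a constant $R\ge1$, the \emph{hull} $H(U)$ is the set of loci within distance $R$ of a locus of $L^+(U)\cup L^-(U)$. It depends only on the loci of $U$, so we may speak of the hull of a set of loci.

Call $F$ \emph{tame} if all degrees are at most $\ln n$ and $|L^+(x)|\le\ln^2n$ for every $x$. In a tame formula, the hull of one locus has polylogarithmic size, and each locus lies in polylogarithmically many such hulls. Implied constants may depend on $c$, $R$ and the other parameters that are fixed before $n\to\infty$.

\begin{lem}\label{tame}
$F$ is tame with probability $1-O(n^{-2})$.
\end{lem}

\begin{proof}
The degree bound is a binomial tail estimate. To bound $L^+(x)$, grow a set of reached alleles from $x$. At each step, take an unprocessed reached allele $y$, examine the unexamined pairs that contain $y$, and add $z$ for each edge $y\to z$ found. If the locus of $z$ was reached before, call this a collision, and add the complements of all reached alleles as well.

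No edge $y\to z$ leaves the final set. Indeed, its pair could only have been missed at $y$ by being found earlier as $\bar z\to\bar y$. Then $y$ and $\bar y$ are both reached, so a collision occurred at that time or later, and it added $z$.

The numbers of edges found are dominated by independent binomial $(2n,p)$ variables. Fix $c<c'<1$ and a large constant $b$. With probability $1-O(n^{-3})$, the first $\ln^2n$ steps contain at most three collisions, and any $k$ consecutive steps among them find at most $c'k+b\ln n$ edges. A stretch without collisions that begins with $r$ unprocessed alleles then lasts at most $(r+b\ln n)/(1-c')$ steps. Adding complements at most doubles the reached set. So the exploration ends after $O(\ln n)$ steps.
\end{proof}

\subsection{The limiting tree}

An \emph{oriented tree} is a tree with a direction on each edge. A \emph{state} declares each vertex present or absent, and is viable if no edge leads from a present vertex to an absent one. Let $\cG$ be the Galton--Watson tree in which each vertex has independent Poisson($c$) numbers of out-children and in-children.

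In a finite rooted oriented tree, choose a uniform viable state of the proper descendants of $v$. Let $A_v$ be the probability that all out-children of $v$ are present, and $B_v$ the probability that all in-children are absent. In the subtree rooted at $v$, the odds that $v$ is present are $A_v/B_v$. With products over children,
\begin{equation}\label{rec}
\frac1{A_v}=\prod_{v\to w}\Big(1+\frac{B_w}{A_w}\Big),\qquad
\frac1{B_v}=\prod_{w\to v}\Big(1+\frac{A_w}{B_w}\Big).
\end{equation}
A vertex that is held present or absent has odds $\infty$ or $0$.

Let $h_R^+$ and $h_R^-$ be the log-odds of the root of $\cG$ when generation $R$ is held present, respectively absent. Let $B^{(R)}$ be the value of $B$ at the root in the second case. The recursion \eqref{rec} is monotone in the odds. So whatever is attached to or imposed on generation $R$, provided that a viable state remains, the root satisfies
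\begin{equation}\label{mono}
h_R^-\le\ln(A/B)\le h_R^+\quad\text{and}\quad B\le B^{(R)} .
\end{equation}
In particular $h_R^\pm$ converge monotonically to limits $h^+\ge h^-$. The first assertion below is the uniqueness theorem of \cite{A}, for which we give a short proof.

\begin{lem}\label{unique}
Almost surely $h^+=h^-$. The common value has the law of $h$, this law is symmetric, and \eqref{kappa} holds.
\end{lem}

\begin{proof}
Let $a^\pm$ be the sizes of $L^\pm(\text{root})$ in $\cG$. They are sizes of subcritical Poisson branching processes, so they have exponential tails. For $R>a^++a^-$, induction in \eqref{rec} gives $1/A\le2^{a^+-1}$ and $1/B\le2^{a^--1}$. Hence $h^\pm$ are integrable, and both satisfy \eqref{rde}. Since $\ln(1+e^x)-\ln(1+e^{-x})=x$, taking expectations gives $Eh^\pm=cEh^\pm$. Both means vanish, so $h^+=h^-$.

The $R$th iterate $h_R$ of \eqref{rde} is the log-odds of the root when $\cG$ is cut off at generation $R$. By \eqref{mono} it converges to the same limit. Reversing all edges shows that $h_R$ and $h$ are symmetric. As $h$ is not identically zero, $\phi(s)=Ee^{sh}=E\cosh sh$ is strictly increasing for $s\ge0$ while it is finite.

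Put $u=\ln(1+e^h)$ and $v=\ln(1+e^{-h})$, so that $u-v=h$. When $\phi(s)<\infty$, symmetry and \eqref{rde} give
\begin{equation}\label{mgf}
\ln\phi(s)=cE(\cosh su+\cosh sv-2)=c(\phi(s)-1)+cE\,r_s(h),
\end{equation}
where $r_s(h)=4\sinh(su/2)\sinh(sv/2)\cosh(sh/2)$. Direct calculation gives $r_1\equiv1/2$. Therefore $r_s\le s^2/2$ for $s\le1$, and $r_s\ge s^2/2$ for $s\ge1$.

The maximum of $\ln x-c(x-1)$ is $cs_0^2/2$, attained at $x=1/c$. So $Er_s(h)\le s_0^2/2$ for $s<\kappa$, which gives $\kappa\le\max\{1,s_0\}$. It also gives $\kappa\le3s_0$, because $Er_s(h)\ge P(h=0)r_s(0)\ge e^{-2}s^2\ln^22$.

Finally, let $s=\min\{1,s_0\}$ and $\phi_R=Ee^{sh_R}$. The calculation in \eqref{mgf} gives $\ln\phi_{R+1}\le c(\phi_R-1)+cs_0^2/2$. By induction $\phi_R\le1/c$. Fatou's lemma gives $\phi(s)\le1/c$, so $\kappa\ge s$.
\end{proof}

The next lemma explains why the theorem reaches $c=1$. An allele starts about $(2c)^\ell$ paths of length $\ell$ if directions are ignored, so we need two independent walks to disagree along such a path with probability about $2^{-\ell}$.

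Take an oriented path $v_0,\dots,v_\ell$, and root an independent copy of $\cG$ at each interior vertex. Hold $v_0$, $v_\ell$ and generation $R$ of each copy present. Run the walk on the interior vertices and the earlier generations, starting with all of them present. Let $q^+$ be the probability, given the trees, that the whole path is present at time $t$. Define $q^-$ in the same way with ``absent'' in place of ``present''.

\begin{lem}\label{link}
Fix $\ell\ge2$. For every sufficiently large $R$ there is a $t$ such that the sum of $E(q^+q^-)$ over the $2^\ell$ orientations of the path is at most $\ell+2$.
\end{lem}

\begin{proof}
An oriented tree has no directed cycle, so the two walks are irreducible and converge to uniform viable states. Let $t\to\infty$ and then $R\to\infty$. By Lemma \ref{unique}, the tree at $v_i$ contributes the same odds $\theta_i\in(0,\infty)$ to both $q^+$ and $q^-$. By bounded convergence, it suffices to show that $\sum q^+q^-\le\ell+1$ in this limit, for any values of the $\theta_i$.

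Delete $v_0,\dots,v_{i-1}$. Let $a_i$ and $b_i$ be the probabilities that $v_i$ is present when $v_\ell$ is held absent, respectively present. Thus $[a_\ell,b_\ell]=[0,1]$. Revealing the path from $v_0$ onward gives
$$q^+q^-=\prod_{i=1}^\ell w_i,\qquad
w_i=\begin{cases}1-a_i&\text{if }v_{i-1}\to v_i,\\ b_i&\text{if }v_{i-1}\leftarrow v_i.\end{cases}$$
A probability $x$ at $v_i$ produces odds $\theta_{i-1}x$ or $\theta_{i-1}/(1-x)$ at $v_{i-1}$, according to the direction of the edge. These maps are increasing, with ranges $[0,\theta_{i-1}]$ and $[\theta_{i-1},\infty]$. By induction, the intervals $[a_i,b_i]$ for the $2^{\ell-i}$ orientations of $v_i,\dots,v_\ell$ tile $[0,1]$.

Let $W_i$ be the sum of $w_{i+1}\cdots w_\ell$ over those orientations. Then $W_\ell=1$ and
$$W_{i-1}=\sum w_{i+1}\cdots w_\ell\,(1+b_i-a_i)\le W_i+\sum(b_i-a_i)=W_i+1 .$$
Hence $W_0\le\ell+1$.
\end{proof}

We also need the moment condition that defines $\kappa$ to survive a worst case boundary. For $v\in L^+(\text{root})$ in $\cG$, define recursively
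$$\zeta_v^+=\prod_{v\to w}(1+\xi_w^+),\qquad \xi_v^+=B_v^{(R)}\zeta_v^+,$$
where $B_v^{(R)}$ is $B^{(R)}$ for the subtree rooted at $v$. Define $\zeta^-,\xi^-$ by reversing all edges. We omit the subscript at the root.

The \emph{crown} $C$ of $\cG$ is the subtree of vertices within distance $R$ of $L^+(\text{root})\cup L^-(\text{root})$. Those at distance less than $R$ are \emph{inner}, and this property can be read from the path to the root. The variables $\zeta^\pm,\xi^\pm$ are functions of $C$. Also $|C|$ has an exponential tail, since $a^\pm$ do and a Poisson tree of bounded depth has all exponential moments. By \eqref{rec} and \eqref{mono}, whatever feasible conditions are imposed at the vertices of $C$ that are not inner, the root satisfies
\begin{equation}\label{worst}
1/A\le\zeta^+,\qquad B/A\le\xi^+,\qquad 1/B\le\zeta^-,\qquad A/B\le\xi^- .
\end{equation}

\begin{lem}\label{moment}
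Let $0<s<\kappa$. For every sufficiently large $R$, we have $cE(\xi^\pm)^s<1$ and $E(\zeta^+\zeta^-)^s<\infty$.
\end{lem}

\begin{proof}
Let $h_v$ and $B_v$ denote the limiting values in the subtree of $\cG$ rooted at $v$. Put
$$\xi_{v,0}=e^{-h_v},\qquad \xi_{v,j+1}=B_v^{(R)}\prod_{v\to w}(1+\xi_{w,j}).$$
By \eqref{rec} and \eqref{mono}, the root values $\xi_j$ increase to $\xi^+$. Since $B_v^{(R)}\downarrow B_v$ and $L^+(\text{root})$ is finite, $\xi^+\downarrow e^{-h}$ as $R\to\infty$.

Let $y=Ee^{-sh}<1/c$ and $\mu_j=E(1+\xi_j)^s$. The in-branches and out-branches of the root are independent, so
$$E\xi_{j+1}^s=\beta_R\,y\,e^{c(\mu_j-\mu_0)},\qquad \beta_R=E(B^{(R)})^s/EB^s\to1 .$$
Choose $\eta>0$ with $cye^{c\eta}<1$. Then $ye^{c\eta}-y<\eta$, and we may choose $b>1$ with $bye^{c\eta}-y<\eta$. The function $g(x)=\max\{0,(1+x)^s-bx^s\}$ is bounded and continuous. Hence, as $R\to\infty$ and uniformly in $j$,
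$$Eg(\xi_j)\to Eg(e^{-h})\le\mu_0-y .$$
If $\mu_j\le\mu_0+\eta$, then for $R$ large, independently of $j$,
$$\mu_{j+1}\le Eg(\xi_{j+1})+bE\xi_{j+1}^s\le\mu_0-y+bye^{c\eta}+o(1)\le\mu_0+\eta .$$
So this bound holds for all $j$. Therefore $cE(\xi^+)^s\le\beta_Rcye^{c\eta}<1$ for large $R$, and $E(\zeta^+)^s\le e^{c(\mu_0+\eta-1)}$. Finally, $\xi^-$ has the law of $\xi^+$, and $\zeta^-$ is an independent copy of $\zeta^+$.
\end{proof}

\subsection{Counting trees in the digraph}

A \emph{tree in $D_F$} is a subgraph that is an oriented tree and whose alleles lie on distinct loci. A genotype gives it a state in the obvious way.

We \emph{complete} such a tree $T$ by growing a crown $C_v$ at each $v\in T$, using one breadth first search from all of $T$. Each inner vertex receives as children its in-neighbors and out-neighbors in $D_F$ at loci not yet used, one per locus. Let $N$ be the number of vertices of the completed tree. Call an incompatibility among its loci \emph{surplus} if it is not one of its $N-1$ edges, and let $J$ count the surplus pairs.

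The loci of the completion lie in $H(T)$ and include every locus within distance $R$ of $T$. Every incompatibility at an inner locus is either an edge of the completion or surplus. If $J=0$, the loci are exactly $H(T)$, and they induce a tree in $G_F$.

\begin{lem}\label{count}
Let $N_0$ be polylogarithmic. Fix an oriented tree with $k$ labelled vertices, and a nonnegative function $\Phi$ of the isomorphism types of its $k$ crowns. For large $n$ and all $j\ge0$,
$$E\sum_{\text{copies in }D_F}\Phi\,1\{N\le N_0,\ J=j\}\le4n\,c^{k-1}\,(N_0^2/n)^j\,E\Phi,$$
where on the right the crowns are those of independent copies of $\cG$.
\end{lem}

\begin{proof}
Fix the crowns, with the out-children and the in-children of each vertex ordered. Suppose they have $N\le N_0$ vertices in all, of which $I$ are inner. To realize them we must choose $N$ alleles, have $N-1+j$ pairs in $F$, and have no pair of $F$ joining an inner locus to an unused one. The expected number of realizations is at most
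$$(2n)^Np^{N-1}(2N^2p)^j(1-p)^{4I(n-N)}\le4n\,c^{k-1}(N_0^2/n)^j\cdot c^{N-k}e^{-2cI}.$$
Summing over ordered crowns counts each copy $\prod d^+!\,d^-!$ times, where $d^\pm$ are the numbers of children of an inner vertex. The quotient $c^{N-k}e^{-2cI}/\prod d^+!\,d^-!$ is the probability of the ordered crowns in independent copies of $\cG$.
\end{proof}

For $j=0$, only $O(N_0^2)$ further pairs have to be missing from $F$. So the same calculation gives the asymptotic equality
\begin{equation}\label{exact}
E\sum_{\text{copies}}\Phi\,1\{N\le N_0,\ J=0\}=(2+o(1))\,n\,c^{k-1}E(\Phi;\,N\le N_0).
\end{equation}

\section{The relaxation time}

\subsection{Two deterministic results}

Let $X$ and $Y$ be viable. The loci where they differ induce a subgraph of $G_F$, whose components we call \emph{blocks}. We identify a block with the set $K$ of alleles of $X$ on it. An incompatibility within a block has one allele in $X$ and one in $Y$, so it gives an edge of $D_F$ between two alleles of $K$. Thus $K$ is connected in $D_F$ when directions are ignored.

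Write $X^U$ for $X$ with the loci of $U$ mutated. If $U\subset K$ and no edge leads from $K\setminus U$ to $U$, then $X^U$ is viable. So if $K$ has no directed cycle, we can pass from $X$ to $X^K$ by mutating its alleles one at a time, with the tail of each edge before its head. On the other hand, no viable mutation can alter a directed cycle contained in a genotype. Hence $X$ and $Y$ lie in one cluster exactly when no block contains a directed cycle. This is a form of Pitman's criterion \cite{Pit}.

Exchanging a large block will temporarily violate the incompatibilities at a few loci, and we now measure the cost of this. Let $S$ be a set of loci, and let $\sigma$ assign alleles to the loci outside $H(S)$. Let $z(\sigma)$ count the viable extensions of $\sigma$. Let $z_S(\sigma)$ count the extensions that are viable once the incompatibilities meeting $S$ are deleted. The \emph{barrier} of $S$ is
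$$\rho(S)=\max\{z_S(\sigma)/z(\sigma):\ z_S(\sigma)>0\}.$$

Set $m=\lceil3\ln\ln n\rceil$, and note that $(\ln n)^{O(m)}=n^{o(1)}$. Given $\Gamma\ge1$, call the pair $(X,Y)$ \emph{good} if
\begin{itemize}
\item[(a)] every block has at most $\ln^2n$ loci, and
\item[(b)] every block with more than $\sqrt{\ln n}$ loci induces a tree in $G_F$, and $\rho(S)\le\Gamma$ for each set $S$ of at most $m$ of its loci.
\end{itemize}
Goodness depends only on the set of loci where $X$ and $Y$ differ.

\begin{lem}\label{poincare}
Let $F$ be tame with $Z$ viable genotypes, and let $\Omega$ be a cluster. Suppose that two independent walks, from any two starting points in $\Omega$, form a good pair at time $t$ with probability at least $7/8$. Then
$$\tau(\Omega)\le16t+n^{o(1)}\,\Gamma\,Z/|\Omega| .$$
\end{lem}

\begin{proof}
Let $f$ have mean zero. Let $X=X_t$ and $Y=Y_t$ be the positions of two independent stationary walks on $\Omega$, so that $2\Var f=E(f(X)-f(Y))^2$.

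\emph{Bad pairs.} The spectral theorem gives $E(f(X_t)-f(X_0))^2\le2t\cE(f)$. Using symmetry, and then conditioning on the starting points,
\begin{align*}
E[(f(X)-f(Y))^2;\text{ bad}]&\le4E[f(X_t)^2;\text{ bad}]\\
&\le8E(f(X_t)-f(X_0))^2+8E[f(X_0)^2;\text{ bad}]\\
&\le16t\cE(f)+\Var f .
\end{align*}
It remains to bound the contribution of good pairs by $n^{o(1)}\Gamma Z\cE(f)/|\Omega|$.

\emph{Exchanging blocks.} The maps $(X,Y)\mapsto(X^K,Y^K)$ divide the good pairs in $\Omega^2$ into hypercubes, and the antipode of $(X,Y)$ is $(Y,X)$. For any function on a hypercube, the mean square difference between antipodes is at most the sum over coordinates of the mean square differences along edges. This is Enflo's inequality \cite{En}, and it is immediate from the Fourier expansion. Hence
$$E[(f(X)-f(Y))^2;\text{ good}]\le\frac1{|\Omega|^2}\sum_{(X,Y,K)}\big(f(X)-f(X^K)\big)^2,$$
where $(X,Y)$ runs over good pairs and $K$ over their blocks.

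For each triple we choose a viable route from $X$ to $X^K$ of length $|K|\le\ln^2n$. By the Cauchy--Schwarz inequality, it suffices to show that any given mutation, from $W$ at locus $v$, is used by at most $n^{o(1)}\Gamma Z$ triples. For such a triple, write $W=X^U$ with $U\subset K$.

If $|K|\le\sqrt{\ln n}$, use any such route. The triple is determined by $Y$, the connected set of loci of $K$, which contains $v$, and the subset $U$. There are at most $|\Omega|(\ln n)^{O(\sqrt{\ln n})}\le n^{o(1)}Z$ choices.

\emph{Routes for large blocks.} Now $K$ is a tree. Choose a centroid $x$, that is, a vertex whose removal leaves branches of size at most $|K|/2$. First mutate the branches attached by an edge into $x$, one after another. Then mutate $x$, and then the remaining branches. Treat each branch recursively by the same rule. Every tail precedes its head, so the route is viable.

Let $S$ consist of the centroids of the nested subtrees that contain $v$. Then $v\in S$ and $|S|\le1+\log_2|K|\le m$. Each component of $K\setminus S$ is contained in $U$ or disjoint from it. So on the two loci of any incompatibility not meeting $S$, the genotype $Y^U$ agrees with $X$ or with $Y$. It therefore contains no such incompatibility.

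The genotypes $W$ and $Y^U$ differ exactly where $X$ and $Y$ do. Thus $Y^U$ determines the loci of $K$. A tree in $G_F$ has just two lifts to $D_F$, so $Y^U$ determines the triple up to two choices. Let $\mathcal X_S$ be the set of genotypes $Y^U$ that arise with a given set of loci $S$. We must show that $\sum_S|\mathcal X_S|\le n^{o(1)}\Gamma Z$.

\emph{Repairing $Y^U$.} Let $\mathcal Y_S$ be the set of viable genotypes that agree outside $H(S)$ with some member of $\mathcal X_S$. By (b), $|\mathcal X_S|\le\Gamma|\mathcal Y_S|$. So it is enough to show that each viable $Y'$ belongs to at most $n^{o(1)}$ of the sets $\mathcal Y_S$.

Let $\Delta$ be the set of loci where $W$ and $Y'$ differ. If $Y'\in\mathcal Y_S$ for some $S$, then outside $H(S)$ the set $\Delta$ coincides with the difference set of a good pair. By (a) and tameness, the components of $\Delta$ have polylogarithmic size.

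Form an auxiliary graph on the loci by joining $i$ and $j$ whenever some path in $G_F$, possibly of length zero, runs from $H(i)$ to $H(j)$ with its interior in $\Delta$. This graph does not depend on $S$, and it has polylogarithmic degrees. Every $S$ with $Y'\in\mathcal Y_S$ is connected in it, because the corresponding block is connected and $S\subset K\subset\Delta\cup H(S)$. Since $v\in S$ and $|S|\le m$, there are at most $(\ln n)^{O(m)}$ such sets.
\end{proof}

The second result bounds a barrier by a product over separate crowns. A violation at $S$ can be repaired either by making $L^+(S)$ present or by making $L^-(S)$ absent. Taking the geometric mean of the two costs is what produces the factor $2$ in $\gamma=1/(2\kappa)$.

Let $T$ be a tree in $D_F$ with $k$ vertices, and let $S$ be a nonempty set of at most $m$ of its vertices that includes all the leaves. The vertices of $S$ and the branch vertices cut $T$ into at most $2m$ paths, which we call its \emph{arcs}. Call disjoint sets $S^+,S^-\subset T\setminus S$ \emph{admissible} if each vertex of $S^+$ is reached from $S$ by a directed path of $T$ within $S\cup S^+$, and each vertex of $S^-$ reaches $S$ by a directed path of $T$ within $S\cup S^-$. Each of these sets meets the interior of an arc in at most two directed end segments.

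\begin{lem}\label{barrier}
If the completion of $T$ has $J=0$, then for some admissible $S^+,S^-$,
$$\rho(S)^2\le(2k)^{O(m)}\prod_{v\in S}\zeta_v^+\zeta_v^-\prod_{v\in S^+}\xi_v^+\prod_{v\in S^-}\xi_v^-,$$
where the factors at $v$ are computed in the crown $C_v$.
\end{lem}

\begin{proof}
Let $\sigma$ attain the maximum in $\rho(S)$. The hull $H(S)$ meets the interior of an arc in at most two directed end segments and $2R$ further vertices. A viable state of a directed segment is specified by one cut point. Hence the extensions counted by $z_S(\sigma)$ induce at most $(2k)^{O(m)}$ states on $T$. Let $\omega$ be the most frequent state, and let $z_\omega$ be the number of extensions that induce it.

Let $S^+$ consist of the vertices of $(T\cap L^+(S))\setminus S$ that are absent in $\omega$. Let $S^-$ consist of the vertices of $(T\cap L^-(S))\setminus S$ that are present. These sets are admissible, because $\omega$ respects every edge not meeting $S$.

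Since $H(T)$ induces a tree, the number of extensions with a given state on $T$ is a product over the crowns. Let $z_v$ count the ways to extend $\sigma$ viably to $C_v\setminus\{v\}$, ignoring $v$. Let $A_v$ and $B_v$ be the proportions of these that allow $v$ to be present, respectively absent. The factor at $v$ is $z_vA_v$ or $z_vB_v$, except that in $z_\omega$ each $v\in S$ contributes $z_v$.

Changing $\omega$ to make $S\cup S^+$ present gives a viable state of $T$ consistent with $\sigma$. Comparing the two products,
$$\frac{z_\omega}{z(\sigma)}\le\prod_{v\in S}\frac1{A_v}\prod_{v\in S^+}\frac{B_v}{A_v}\le\prod_{v\in S}\zeta_v^+\prod_{v\in S^+}\xi_v^+ .$$
The last step uses the first two bounds in \eqref{worst}. They involve only vertices within distance $R$ of $L^+(v)$, and these lie in $H(S)$ when $v\in L^+(S)$. Making $S\cup S^-$ absent gives the corresponding bound with minus signs. Multiply the two bounds and use $z_S(\sigma)\le(2k)^{O(m)}z_\omega$.
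\end{proof}

\subsection{Proof of the theorem}

The bounds \eqref{kappa} were proved in Lemma \ref{unique}. For the upper bound on $\tau(\Omega)$, we first verify the hypothesis of Lemma \ref{poincare}.

\begin{lem}\label{good}
Let $\Gamma=n^{\gamma'}$ with $\gamma'>\gamma$. There are constants $R$ and $t$ such that a.a.s.\ $F$ has the following property: two independent walks, from any two viable genotypes, form a good pair at time $t$ with probability at least $7/8$.
\end{lem}

\begin{proof}
Choose $s<\kappa$ with $2s\gamma'>1$. Choose integers $\ell\ge2$ and then $M$ such that
$$2(\ell+3)\le c^{-\ell/2},\qquad (eM)^{2/M}(4/c)^{2\ell/M}\le c^{-1/2}.$$
Take $R\ge M$ and $t$ for which Lemmas \ref{link} and \ref{moment} hold. Finally, take $\delta>0$ so small that $Ee^{\delta|C|}\le2$ and, in the setting of Lemma \ref{link},
\begin{equation}\label{delta}
\sum_{\text{orientations}}E\Big(q^+q^-\prod_{i=1}^{\ell-1}e^{\delta|C_{v_i}|}\Big)\le\ell+3 .
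\end{equation}
Let $X$ and $Y$ be the positions of the walks at time $t$. All trees summed over below have at most $\ln^2n$ vertices. Expectations over $F$ are restricted to tame formulas, so $N$ is polylogarithmic and Lemma \ref{count} applies.

\emph{Disagreement along a tree.} A \emph{link} of a tree $T$ in $D_F$ is a path of $\ell$ edges whose interior vertices have degree two in $T$. It is \emph{intact} if no surplus pair meets the crowns of its interior vertices. Given a family of edge-disjoint links, let $q(T)$ be the product of $q^+q^-$ over the intact ones. We claim that for all starting points,
\begin{equation}\label{dom}
P(T\subset X\setminus Y\mid F)\le q(T).
\end{equation}
Drive a walk by giving each allele a rate one clock, and installing the allele when its clock rings if the result is viable. In an intact link with its crowns, a moving vertex can become present exactly when all its out-neighbors are present, and can become absent exactly when all its in-neighbors are absent. These updates preserve inclusion between states. So the walk is dominated there by the process defining $q^+$, run with the same clocks. Different links use different clocks, and hence $P(T\subset X\mid F)\le\prod q^+$. In the same way $P(T\cap Y=\emptyset\mid F)\le\prod q^-$, which proves \eqref{dom}.

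\emph{Sizes and cycles.} Call a tree with $k\le\ln^2n$ vertices \emph{lean} if it has at most $r=2m+k/M$ leaves. Such a tree consists of at most $2r$ paths with interior degrees two. So we can fix, for each unoriented shape, a family of links covering all but $2r\ell$ edges. A shape is determined by the at most $2r$ turning points of its contour walk, so the number of shapes is at most
$$\sum_{i\le2r}\binom{2k}{i}\le(\ln n)^{O(m)}(eM)^{2k/M}.$$

Fix a shape and give it independent crowns. Each link contributes at most $(\ell+3)c^\ell$ to the sum below, by \eqref{delta}. Each uncovered edge contributes $2c$, and each vertex not interior to a link contributes at most $2$. Hence
$$\sum_{\text{orientations}}c^{k-1}E\Big(e^{\delta N}\prod_{\text{links}}q^+q^-\Big)\le2\,c^{(k-1)/2}(4/c)^{2r\ell}.$$
If $J=j$, at most $2j$ links are not intact. Summing over the choice of these links, and treating their edges as uncovered, costs a factor $(\ln n)^{O(j)}$. Lemma \ref{count} and the choice of $M$ now give
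$$E\sum_{T\text{ lean}}q(T)\,e^{\delta N}1\{J=j\}\le n^{1-j}(\ln n)^{O(m+j)}.$$
Call a lean tree \emph{exceptional} if $N\ge\lfloor\ln^2n\rfloor$, or if $N>\sqrt{\ln n}$ and $J\ge1$. Since $m\ln\ln n=o(\sqrt{\ln n})$,
\begin{equation}\label{first}
E\sum_{T\text{ exceptional}}q(T)\to0 .
\end{equation}

Suppose $X\setminus Y$ contains no exceptional tree. Let $K$ be a block, let $S\subset K$ with $1\le|S|\le m$, and let $T_0$ be a minimal subtree of $K$ containing $S$. As long as some vertex of $K$ has distance $M$ in $K$ from the current tree, attach a shortest path to it, one vertex at a time. A tree with $k$ vertices obtained this way has at most $m+1+k/M$ leaves. It would be exceptional if $k$ reached $\lfloor\ln^2n\rfloor$, so the process ends with a lean tree $T$.

All of $K$ is within distance $R$ of $T$, so $|K|\le N<\ln^2n$. This is (a). If $|K|>\sqrt{\ln n}$, then $T$ has $J=0$. Therefore $K$ induces a tree, and $T_0$ also has $J=0$. Thus (b) can fail only if $X\setminus Y$ contains a tree $T_0$ as in Lemma \ref{barrier} with $\rho(S)>\Gamma$.

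\emph{Barriers.} For such $T_0$ and $S$, take $S^\pm$ from Lemma \ref{barrier}. For each $v\in S^+$, mark one edge entering $v$ from $S\cup S^+$. For each $v\in S^-$, mark one edge from $v$ to $S\cup S^-$. The marked edges are distinct, and they form $O(m)$ directed segments of arcs.

A \emph{diagram} records the unoriented shape of $T_0$, the sets $S,S^+,S^-$, and the marked edges with their directions. It is specified by $O(m)$ lengths and positions, so there are $(\ln n)^{O(m)}$ diagrams. In each diagram, fix edge-disjoint links that consist of unmarked edges, have interiors avoiding $S\cup S^+\cup S^-$, and cover all but $O(m)$ of the unmarked edges.

By \eqref{dom}, the probability that $X\setminus Y$ contains $T_0$ is at most $q(T_0)(\rho(S)/\Gamma)^{2s}$. By Lemma \ref{barrier}, this is at most
\begin{equation}\label{second}
\Gamma^{-2s}(\ln n)^{O(m)}\,q(T_0)\prod_{v\in S}(\zeta_v^+\zeta_v^-)^s\prod_{v\in S^+}(\xi_v^+)^s\prod_{v\in S^-}(\xi_v^-)^s .
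\end{equation}
The factors depend on different crowns. Apply Lemma \ref{count} with $j=0$, and sum over the directions of the unmarked edges. Each link contributes at most $(\ell+2)c^\ell\le1$. Each vertex of $S^\pm$, together with its marked edge, contributes $cE(\xi^\pm)^s<1$. The vertices of $S$ and the $O(m)$ remaining edges contribute a constant each. So the sum of \eqref{second} over all diagrams and all their copies with $J=0$ has expectation at most
$$n^{1-2s\gamma'}(\ln n)^{O(m)}\to0 .$$

This sum and the sum in \eqref{first} depend only on $F$. Together they bound the probability of a bad pair for all starting points at once. Markov's inequality and Lemma \ref{tame} complete the proof.
\end{proof}

Next we check that no cluster is small. Let $V^*$ be the set of alleles that end a directed path, possibly of length zero, leading out of a directed cycle, where all alleles involved lie on distinct loci. Then $E|V^*|\le\sum_{i\ge2,\,j\ge0}c^{i+j}<\infty$, so a.a.s.\ $|V^*|\le\ln\ln n$.

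Fix $X\in\Omega$, and let $V$ be the set of alleles reachable from directed cycles contained in $X$. Then $V\subset X\cap V^*$. No edge leaves $V$, so installing all of $V$ in a viable genotype gives a viable genotype. The result shares every directed cycle of $X$, and hence lies in $\Omega$. Therefore $Z\le2^{|V^*|}|\Omega|\le|\Omega|\ln n$. Lemmas \ref{poincare} and \ref{good} now give the upper bound in Theorem \ref{main}.

The lower bound follows from the next lemma.

\begin{lem}\label{lower}
If $\gamma'<\gamma$, then a.a.s.\ every cluster has $\tau(\Omega)\ge n^{\gamma'}$.
\end{lem}

\begin{proof}
Choose $s>\kappa$ with $2s\gamma'<1$. Then $cEe^{sh}>1$, where the value $\infty$ is allowed. Regard $g=h_R^-$ as a function of the crown. By monotone convergence, there are an $R$ and a finite family $\mathcal A$ of crowns, on which $g$ is finite, such that
$$\psi(u)=c\sum_{C\in\mathcal A}P(C)e^{ug(C)}$$
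satisfies $\psi(s)>1$. As $\psi$ is convex and $\psi(0)<1$, some $u\in(0,s)$ has $\psi(u)=1$ and $a=\psi'(u)>0$. Choose $\eta>0$ with $u(a+\eta)<sa$ and $a-\eta>2sa\gamma'$. Set
$$k=\Big\lfloor\frac{\ln n}{2sa}\Big\rfloor,\qquad \Gamma=e^{(a-\eta)k}.$$
Then $\Gamma\ge2n^{\gamma'}$ for large $n$.

Call a sequence of $k$ crowns \emph{steep} if they all lie in $\mathcal A$ and their values of $g$ sum to at least $\ln\Gamma$. Let $\pi$ be the probability that $k$ independent crowns are steep. Under the probability measure $cP(C)e^{ug(C)}$ on $\mathcal A$, the mean of $g$ is $a$. The law of large numbers for this measure gives, for large $k$,
$$c^k\pi\ge\tfrac12e^{-u(a+\eta)k}.$$

A \emph{splitting path} is a directed path $v_1\to\dots\to v_{2k}$ in $D_F$, on distinct loci and with $J=0$, whose first $k$ crowns are steep and whose last $k$ crowns are steep after all their edges are reversed. Let $\Lambda$ be the number of splitting paths. Their completions have $O(\ln n)$ vertices, so by \eqref{exact},
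$$E\Lambda=(2+o(1))\,n\,c^{2k-1}\pi^2\ge\tfrac14\,n^{1-u(a+\eta)/(sa)} .$$
This is a positive power of $n$.

A splitting path is determined by its endpoints, and its completion contains $L^+(v_1)$. Hence $\Lambda=O(n\ln n)$ always, and Lemma \ref{tame} gives $E(\Lambda;\text{ tame})\sim E\Lambda$. Ordered pairs of splitting paths with disjoint hulls contribute at most $(1+o(1))(E\Lambda)^2$ to $E\Lambda^2$, since the two events share only the requirement that $O(\ln^2n)$ pairs be missing from $F$. In a tame formula, the hull $H(v_1)\cup H(v_{2k})$ of a splitting path meets the hulls of only polylogarithmically many others. So $E(\Lambda^2;\text{ tame})\le(1+o(1))(E\Lambda)^2$, and a.a.s.\ a splitting path exists.

Fix such a path and any cluster $\Omega$. In a viable genotype, the absent alleles of the path are $v_1,\dots,v_j$ for some $0\le j\le2k$. Let $Z_j$ count the genotypes of $\Omega$ with this value of $j$.

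Fix an assignment outside the hull that occurs in $\Omega$. The hull induces a tree, so all viable extensions of this assignment lie in $\Omega$. The number of them with a given $j$ is proportional to
$$\prod_{i\le j}B_{v_i}\prod_{i>j}A_{v_i},$$
where the factors are computed in the crowns and are positive by \eqref{worst}. By \eqref{mono} and steepness, the values at $j=0$ and $j=2k$ are each at least $\Gamma$ times the value at $j=k$. Summing over the outside assignments gives $\min\{Z_0,Z_{2k}\}\ge\Gamma Z_k>0$.

Let $f$ be the indicator that $v_k$ is present. Every mutation that changes $f$ has an endpoint with $j=k$, and that endpoint determines the mutation. Hence
$$\cE(f)\le\frac{Z_k}{|\Omega|},\qquad \Var f\ge\frac{\min\{Z_0,Z_{2k}\}}{2|\Omega|},$$
and $\tau(\Omega)\ge\Gamma/2\ge n^{\gamma'}$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Discussion}

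The number of clusters and the time needed to cross them react differently to the approach of the threshold. Pitman's Poisson mean $-\frac12(\ln(1-c)+c)$ grows only logarithmically as $c\to1$, while the exponent of the relaxation time grows like $1/(1-c)$. Even when the landscape is connected, its viable genotypes fall into groups between which neutral evolution is very slow. On the other hand, for fixed $c<1$ no cluster hides a trap with a superpolynomial escape time, however few genotypes the trap contains.

We have not found the exponent of the total variation mixing time for all $c$. When $c<1/2$, the components of $G_F$ a.a.s.\ have $O(\ln n)$ loci and the walk is a product over them, so the mixing time is also $n^{\gamma+o(1)}$. We expect the same for $1/2\le c<1$, where our bounds differ by a factor $n^{1+o(1)}$. The proofs require $c$ to be fixed, and the relaxation time inside the critical window remains open.

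\end{document}
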